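# A Determinantal Limit Law for Alternating Direction Splittings of Block-Angular Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how the asymptotic convergence rates of three alternating direction splittings are distributed on random block-angular linear programs, as the number $K$ of blocks grows. The blocks are independent and identically distributed polytopes with continuously distributed costs. The number of coupling constraints is fixed, the capacities are random and of order $K$, and the penalties are fixed. We prove that the optimal basis converges in total variation to a determinantal sample of block edges. Let $\tau$ be the number of iterations that the slowest orbit needs, asymptotically, to divide its error by $e$; for the splitting that allocates slack, we count only orbits with an interior limit. Then $\tau/K$ converges in distribution to $2/\lambda_{\min}(S)$ for an explicit random matrix $S$. In two examples $S$ is half the grounded Laplacian of a random spanning tree, and a Wishart matrix. For the activity splitting, a suitably weighted proximal term that leaves the solution unchanged lowers the order of $\tau$ from $K$ to $\sqrt K$.

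## 1 Introduction

De Leone, Meyer and Kontogiorgis [6] specialize the method of alternating directions (ADI) to block-angular problems in three ways, with proximal terms on the activities (**AP**), on the resources (**RP**), or on both (**ARP**). The $K$ blocks solve their subproblems in parallel and are coordinated through a sum of their resource vectors. Experiments in [6] on randomly generated multicommodity flow problems indicate that this coordination weakens as blocks are added. The authors also suggest that a linear problem might be solved faster by embedding it in strongly convex quadratic ones.

We ask for the law behind the first observation: *if the blocks are drawn at random, how is the convergence rate distributed as $K$ grows?* The answer also quantifies the second.

At a unique solution of a linear problem with $m$ coupling constraints, all but at most $m$ blocks sit at vertices. These few *marginal* blocks determine the rate. They are chosen by the optimization, so they are not a fair sample of the blocks. In the model of section 4, with $m$ fixed, we show that the bias is asymptotically a squared determinant. This gives the limiting distribution of the rate for all three splittings, a bound on its mean, and a rule for the relative penalties of the coupling rows. The block polytopes may be degenerate in the sense of the simplex method, as flow polytopes usually are.

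It is known that ADI on a nondegenerate polyhedral problem is eventually a linear iteration, whose factor is the cosine of an angle between two subspaces (Boley [4], Bauschke et al. [3], Demanet and Zhang [7], Liang, Fadili and Peyré [13]). Section 3 specializes this theory, and the new question is the distribution of that angle.

The closest probabilistic results are upper bounds. Xiong [18] bounds with high probability the iteration count of the restarted primal-dual method of [2], in a model where the optimal basis is planted independently of the matrix. Anagnostides and Sandholm [1] give smoothed bounds for matrix games. We obtain an exact limit law, for a basis that is not planted, but we do not bound the initial phase of the iteration as those papers do.

When every block is an interval, our problem is essentially the dual of a quantile regression. Squared determinants appear there in the work of Koenker and Bassett [12] and Knight [11], and we borrow from [12] the idea of computing the density of the multiplier basis by basis. The moment calculation in section 4.3 adapts an identity for volume sampling [8].

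The article is organized as follows. Section 2 states the problem, and section 3 computes the rates on a given instance. Section 4 contains the limit theorems and two examples. Section 5 treats the quadratic embedding.

We write $x_{[i]}$ for the part of $x$ in block $i$. For a set $J$ of coupling rows, $a_J$ is a subvector, $D_J$ a row submatrix, and $H_J$, $\Lambda_J$ are principal submatrices. We identify $\mathbb R^J$ with a coordinate subspace of $\mathbb R^m$. The subspace parallel to the affine hull of $F$ is $\operatorname{lin}F$, and $P_V$ is the orthogonal projection on $V$. Superscript $t$ counts iterations.

## 2 The linear block-angular (LBA) problem

Let $K\ge2$, let $\mathcal B_{[i]}\subset\mathbb R^n$ be nonempty polytopes, and let $d\in\mathbb R^m$. Problem (**LBA**) is

$$
\min\ \sum_{i=1}^K c_{[i]}^Tx_{[i]}\quad\text{subject to}\quad x_{[i]}\in\mathcal B_{[i]},\ \ i=1,\dots,K,\qquad \sum_{i=1}^K D_{[i]}x_{[i]}\le d. \tag{1}
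$$

For a price vector $p$, let $F_{[i]}(p)$ be the face of $\mathcal B_{[i]}$ on which $(c_{[i]}+D_{[i]}^Tp)^Tx$ is minimal. We call $(x^*,p^*)$ an *optimal pair* if $x^*_{[i]}\in F_{[i]}(p^*)$ for all $i$, and $p^*$ and $d-\sum_iD_{[i]}x^*_{[i]}$ are non-negative and orthogonal. For such a pair we put

$$
J=\{j: p^*_j>0\},\qquad q=|J|,\qquad L=\prod_i\operatorname{lin}F_{[i]}(p^*),\qquad b(v)=\Big(\sum_iD_{[i]}v_{[i]}\Big)_J .
$$

**Definition 2.1** *An optimal pair is* REGULAR *if*

*(i) each $x^*_{[i]}$ is in the relative interior of $F_{[i]}(p^*)$,*

*(ii) the coupling rows outside $J$ are slack, and*

*(iii) $b$ maps $L$ bijectively onto $\mathbb R^J$.*

**Lemma 2.2 (Small tilts)** *Let $G$ be a proper polyhedral convex function on a Euclidean space, with a nonempty set $F$ of minimizers. If $h$ is orthogonal to $\operatorname{lin}F$ and small enough, then $F$ is also the set of minimizers of $G+\langle h,\cdot\rangle$.*

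**Proof.** There is an $\varepsilon>0$ such that $G-\min G\ge\varepsilon\operatorname{dist}(\cdot,F)$; see [5]. The function $\langle h,\cdot\rangle$ is constant on $F$ and has Lipschitz constant $\|h\|$. So $\|h\|<\varepsilon$ suffices. ∎

**Lemma 2.3 (Regularity is uniqueness)** *An optimal pair is regular if and only if it is the only optimal pair.*

**Proof.** Let $(x^*,p^*)$ be regular and let $(x,p)$ be optimal. Then $(x,p^*)$ and $(x^*,p)$ are optimal. The first fact gives $x-x^*\in L$ and $b(x-x^*)=0$, so $x=x^*$. The second shows that $p\in\mathbb R^J$, by (ii), and that $c_{[i]}+D_{[i]}^Tp$ is orthogonal to $\operatorname{lin}F_{[i]}(p^*)$, by (i). Hence $p-p^*$ is orthogonal to $b(L)$, and $p=p^*$.

Conversely, suppose the pair is unique. A solvable linear program has a strictly complementary primal-dual solution [10], which gives (i) and (ii). If $v\in L$ and $b(v)=0$, then $x^*+\varepsilon v$ is optimal for small $\varepsilon$. If $\delta\in\mathbb R^J$ is orthogonal to $b(L)$, then $p^*+\varepsilon\delta$ is optimal for small $\varepsilon$, by lemma 2.2. Uniqueness thus gives (iii). ∎

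## 3 The rates of the three splittings

### 3.1 The splittings

Fix positive diagonal penalty matrices $\Lambda_{[i]}$ for the activities and $\Lambda$ for the resources. Each splitting of [6] minimizes $G_1(x)+G_2(z)$ subject to $x=z$, in a Euclidean space whose norm is given by the penalties.

- (**AP**) The variables are the $x_{[i]}$, with squared norm $\sum x_{[i]}^T\Lambda_{[i]}x_{[i]}$. The function $G_1$ is the objective restricted to $\prod\mathcal B_{[i]}$, and $G_2$ is the indicator of $\sum D_{[i]}x_{[i]}\le d$.
- (**RP**) The variables are allocations $d_{[i]}\in\mathbb R^m$, with squared norm $\sum d_{[i]}^T\Lambda d_{[i]}$. Here $G_1=\sum_i\min\{c_{[i]}^Tx: x\in\mathcal B_{[i]},\,D_{[i]}x=d_{[i]}\}$, and $G_2$ is the indicator of $\sum d_{[i]}\le d$.
- (**ARP**) The variables are the pairs $(x_{[i]},d_{[i]})$, with the sum of the two squared norms. The function $G_1$ is the objective restricted to $x_{[i]}\in\mathcal B_{[i]}$, $D_{[i]}x_{[i]}\le d_{[i]}$, and $G_2$ is the indicator of $\sum d_{[i]}=d$.

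With proximal maps taken in this norm and a scaled multiplier $u$, the ADI step is

$$
x^{t+1}=\operatorname{prox}_{G_1}(z^t-u^t),\qquad z^{t+1}=\operatorname{prox}_{G_2}(x^{t+1}+u^t),\qquad u^{t+1}=u^t+x^{t+1}-z^{t+1}.
$$

For $t\ge1$ the vector $w^t=z^t+u^t$ therefore satisfies $w^{t+1}=T(w^t)$, where

$$
T(w)=\operatorname{prox}_{G_1}\big(2\operatorname{prox}_{G_2}(w)-w\big)+w-\operatorname{prox}_{G_2}(w). \tag{2}
$$

The map $T$ is nonexpansive, and if it has a fixed point, every orbit converges to one [14]. The fixed points are the vectors $z^*+u^*$ with $-u^*\in\partial G_1(z^*)$ and $u^*\in\partial G_2(z^*)$.

Suppose that (**LBA**) has a regular pair. For (**AP**) and (**RP**) the fixed point is then unique. For (**ARP**) the slack of the rows outside $J$ can be divided among the blocks in any way. We call a fixed point *interior* if every block receives a positive part of each such slack.

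**Definition 3.1** *The* FACTOR *of an orbit with limit $w^\infty$ is $\limsup_t\|w^t-w^\infty\|^{1/t}$. We let $\rho$ be the largest factor of an orbit, and put $\tau=-1/\ln\rho$, with $\tau=0$ if $\rho=0$. For (**ARP**), here and below, only orbits with an interior limit are counted.*

### 3.2 The iteration near a solution

To each splitting we attach a quadratic form $\ell$ on $L$ and a $q\times q$ matrix $M$. We write $a_{[i]}=D_{[i]}v_{[i]}$.

| Splitting | $\ell(v)$ | $M$ |
|---|---|---|
| (**AP**) | $\sum_i v_{[i]}^T\Lambda_{[i]}v_{[i]}$ | $\frac1K\sum_i(D_{[i]})_J\Lambda_{[i]}^{-1}(D_{[i]})_J^T$ |
| (**RP**) | $\sum_i a_{[i]}^T\Lambda a_{[i]}$ | $\Lambda_J^{-1}$ |
| (**ARP**) | $\sum_i v_{[i]}^T\Lambda_{[i]}v_{[i]}+\sum_i(a_{[i]})_J^T\Lambda_J(a_{[i]})_J$ | $\Lambda_J^{-1}$ |

TABLE 1: *The data that determine the rates*

At a regular pair both $\ell$ and $M$ are positive definite. Let $0<s_1\le\dots\le s_q$ be the eigenvalues of the form $b(v)^TM^{-1}b(v)$ relative to $\ell$ on $L$.

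**Theorem 3.2 (Rates at a regular pair)** *Assume that (**LBA**) has a regular pair. Every orbit either terminates or has factor $(1-s_k/K)^{1/2}$ for some $k$. If $q=0$, then $\rho=0$. If $q\ge1$, then*

$$
\rho=(1-s_1/K)^{1/2},
$$

*and this is the factor of almost every orbit that starts near the fixed point (an interior one, for (**ARP**)).*

**Proof.** Let $w^*=z^*+u^*$ be such a fixed point. Let $F_1$ and $F_2$ be the sets of minimizers of $G_1+\langle u^*,\cdot\rangle$ and $G_2-\langle u^*,\cdot\rangle$. They are as follows.

- For (**AP**), $F_1=\prod F_{[i]}(p^*)$. For (**RP**), $F_1=\prod D_{[i]}F_{[i]}(p^*)$. In both cases $F_2$ is the part of $\operatorname{dom}G_2$ where the rows in $J$ are tight.
- For (**ARP**), $F_1$ is given by $x_{[i]}\in F_{[i]}(p^*)$ and $d_{[i]}\ge D_{[i]}x_{[i]}$, with equality in the rows in $J$, and $F_2=\operatorname{dom}G_2$.

In each case $z^*$ is in the relative interior of both sets. Put $V=\operatorname{lin}F_1$ and $W=\operatorname{lin}F_2$.

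For small $h$, the point $z^*+P_Vh$ lies in $F_1$. By lemma 2.2 it minimizes $G_1+\langle u^*-P_{V^\perp}h,\cdot\rangle$. This is the optimality condition for the first of the identities

$$
\operatorname{prox}_{G_1}(z^*-u^*+h)=z^*+P_Vh,\qquad \operatorname{prox}_{G_2}(z^*+u^*+h)=z^*+P_Wh, \tag{3}
$$

and the second follows in the same way. Hence, in a ball about $w^*$ that orbits cannot leave,

$$
T(w^*+h)=w^*+Ah,\qquad A=P_V(2P_W-I)+P_{W^\perp}.
$$

For (**ARP**), the allocations of the rows outside $J$ span a subspace of $V$. Since $\Lambda$ is diagonal, $V$ and $W$ both split along this subspace and its orthogonal complement. On it $A=P_W$, so these coordinates are constant after one step, and we discard them.

Now, in all three cases, $V$ is an isomorphic image of $L$, and the image of $v$ has squared norm $\ell(v)$. The subspace $W$ is the kernel of a map $C$ onto $\mathbb R^J$, which sends the image of $v$ to $b(v)$ and satisfies $CC^*=KM$. Since $P_{W^\perp}=C^*(KM)^{-1}C$, the eigenvalues of $P_VP_{W^\perp}$ on $V$ are $s_k/K$. We write them as $\sin^2\theta_k$, with $0<\theta_k\le\pi/2$.

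Take orthonormal eigenvectors and write them as $\cos\theta_k\,e_k+\sin\theta_k\,f_k$, with unit vectors $e_k\in W$ and $f_k\in W^\perp$. We omit $e_k$ if $\theta_k=\pi/2$. The $e_k$ and $f_k$ are orthonormal, and the $f_k$ span $W^\perp$. On the plane of $e_k$ and $f_k$, the map $A$ is $\cos\theta_k$ times the rotation by $\theta_k$. If $\theta_k=\pi/2$, then $Af_k=0$. The orthogonal complement of all these vectors lies in $V^\perp\cap W$, where $A$ vanishes. Every orbit eventually enters the ball about its limit, so the assertions follow. ∎

**Corollary 3.3 (The cost of aggregation)** *Assume that (**LBA**) has a unique optimal pair and that $p^*\ne0$. For (**RP**) and (**ARP**), with any fixed penalties, $s_1+\dots+s_q\le q$, and hence $\tau\ge2(K-1)$. The same holds for (**AP**) if $D_{[i]}$ and $\Lambda_{[i]}$ do not depend on $i$.*

**Proof.** The form $\ell$ is a sum over the blocks, so $L$ has an $\ell$-orthonormal basis in which each vector is supported in one block. For such a vector $b(v)^TM^{-1}b(v)\le\ell(v)$. This is immediate for (**RP**) and (**ARP**). For (**AP**) it follows from $D_J^T(D_J\Lambda_{[1]}^{-1}D_J^T)^{-1}D_J\preceq\Lambda_{[1]}$, where $D=D_{[1]}$. Summing over the basis bounds the trace by $q$. Thus $s_1\le1$, and $\tau\ge2/\ln(1+1/(K-1))\ge2(K-1)$. ∎

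## 4 Application to random problems

### 4.1 The model

We fix $m$ and $n$, let $K\to\infty$, and make the following assumptions.

**(A1)** The blocks are independent copies of a triple $(\mathcal B,D,c)$. The polytope $\mathcal B$ takes finitely many values, and $\mathbb E\|D\|^2<\infty$. Given $(\mathcal B,D)$, the cost $c$ has a jointly Borel density satisfying $\psi(c\mid\mathcal B,D)\le C_0(1+\|c\|)^{-n-2}$.

**(A2)** The capacity is $d=K\bar d$, where $\bar d$ is independent of the blocks and has a lower semicontinuous density $\chi$. For almost every value of $\bar d$ there is a measurable choice of $x\in\mathcal B$ with $\mathbb E[Dx]<\bar d$.

For instance, take a fixed network with random bounded integer supplies and arc bounds, such that each commodity is feasible. Let the arc costs be independent and uniform, and let $\bar d$ be uniform on an open box of strictly feasible capacities.

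For almost every $\gamma\in\mathbb R^n$, the function $\gamma^Tx$ has a unique minimizer $x_{\mathcal B}(\gamma)$ on $\mathcal B$. The *mean demand* at price $p$ is

$$
y(p)=\mathbb E\big[D\,x_{\mathcal B}(c+D^Tp)\big].
$$

Write each edge $E$ of $\mathcal B$ as $[x_E,x_E+v_E]$. The vectors $\gamma$ whose set of minimizers is $E$ form a relatively open subset $N_E$ of the hyperplane $v_E^\perp$. A *marked edge* is a triple $\omega=(\mathcal B,D,E)$, and we put $a(\omega)=Dv_E$. The *edge measure* $\nu_p$ and the matrix $H(p)$ are defined by

$$
\int\Phi\,d\nu_p=\mathbb E\sum_E\frac{\Phi(\mathcal B,D,E)}{\|v_E\|}\int_{N_E}\psi(\gamma-D^Tp\mid\mathcal B,D)\,d\gamma,\qquad H(p)=\int aa^T\,d\nu_p. \tag{4}
$$

Here $d\gamma$ is $(n-1)$-dimensional measure. Thus $\nu_p$ weights an edge by the density of a tie between its endpoints at price $p$. By (A1) the inner integrals are uniformly bounded, and so are the mass of $\nu_p$ and the matrix $H(p)$.

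**Lemma 4.1 (Derivative of the demand)** *For all $p$ and $\delta$,*

$$
y(p+\delta)-y(p)=-\int_0^1H(p+\beta\delta)\,\delta\,d\beta .
$$

*Hence $y$ is Lipschitz, and for each $J$ the restriction of $y_J$ to $\mathbb R^J$ has Jacobian matrix $-H_J$ almost everywhere.*

**Proof.** Condition on $(\mathcal B,D)$, put $g=D^T\delta$, and follow the segment $c+D^Tp+\beta g$, $0\le\beta\le1$. The vectors whose set of minimizers has dimension at least two lie in finitely many subspaces of codimension at least two. The segment almost surely avoids these, and also avoids each $N_E$ with $v_E^Tg=0$.

The minimizer therefore changes only when the segment crosses some $N_E$, and it then changes by $-\operatorname{sign}(v_E^Tg)\,v_E$. Each $N_E$ is crossed at most once. The substitution $c=\gamma-D^Tp-\beta g$ shows that the probability of a crossing is

$$
\frac{|v_E^Tg|}{\|v_E\|}\int_0^1\int_{N_E}\psi\big(\gamma-D^T(p+\beta\delta)\mid\mathcal B,D\big)\,d\gamma\,d\beta .
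$$

Since $v_E^Tg=a^T\delta$, summing the changes of $Dx$ and taking expectations gives the formula. The last assertion follows from Rademacher's theorem and differentiation along coordinate lines. ∎

### 4.2 The law of the optimal basis

For $J\subset\{1,\dots,m\}$ let $O_J$ be the set of vectors that are positive on $J$ and zero elsewhere. It carries $|J|$-dimensional Lebesgue measure, which is a unit mass if $J$ is empty. We define a measure $\Pi$ on prices by

$$
\Pi(dp)=\chi_J(p)\det H_J(p)\,dp\ \ \text{on }O_J,\qquad \chi_J(p)=\int_{O_{J^c}}\chi\big(y(p)+\xi\big)\,d\xi .
$$

An empty determinant equals one.

Given $q=|J|$ marked edges, put $b_k=a(\omega_k)_J$ and $Z=[b_1\ \cdots\ b_q]$. The Cauchy–Binet formula, in its integral form, is

$$
\frac1{q!}\int(\det Z)^2\,d\nu_p^{\otimes q}=\det H_J(p). \tag{5}
$$

So, for $p\in O_J$ with $\det H_J(p)>0$, the *determinantal law*

$$
Q_p(d\omega_1\cdots d\omega_q)=\frac{(\det Z)^2}{q!\,\det H_J(p)}\ \nu_p(d\omega_1)\cdots\nu_p(d\omega_q) \tag{6}
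$$

is a probability measure.

**Lemma 4.2 (Mass of the price law)** *The total mass of $\Pi$ is at least one.*

**Proof.** The function $\Theta(p)=\mathbb E\min_{x\in\mathcal B}(c+D^Tp)^Tx$ is concave and has gradient $y(p)$. By (A2), for almost every value of $\bar d$, the function $\Theta(p)-\bar d^Tp$ tends to $-\infty$ as $\|p\|\to\infty$ with $p\ge0$. At a maximizer $\bar p$ we have

$$
\bar d=y(\bar p)+\xi,\qquad \bar p\ge0,\quad\xi\ge0,\quad\bar p^T\xi=0. \tag{7}
$$

Thus $\bar d$ lies in the image of one of the Lipschitz maps $Y_J(p,\xi)=y(p)+\xi$, where $p\in O_J$ and $\xi$ is in the closure of $O_{J^c}$. By lemma 4.1 the Jacobian determinant of $Y_J$ has absolute value $\det H_J(p)$ almost everywhere. The area formula [9, section 3.3] gives

$$
\Pi(O_J)=\int\chi(\bar d)\,\#Y_J^{-1}(\bar d)\,d\bar d. \tag{8}
$$

Summing over $J$ proves the lemma. ∎

Let $\Omega_K$ be the event that (**LBA**) has a regular pair for which every $F_{[i]}(p^*)$ is a vertex or an edge. On $\Omega_K$ exactly $q$ of these faces are edges. We list their marks $\omega_1,\dots,\omega_q$ in the order of the blocks.

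**Theorem 4.3 (The optimal basis is determinantal)** *Assume (A1) and (A2). Then $\mathbb P(\Omega_K)\to1$, the measure $\Pi$ is a probability measure, and the law of $(p^*,\omega_1,\dots,\omega_q)$ on $\Omega_K$ converges in total variation to $\Pi(dp)\,Q_p(d\omega_1\cdots d\omega_q)$.*

**Proof.** We compute the law exactly for each $K\ge m$, and then pass to the limit.

Fix $J$. By lemma 2.3, different choices of $J$, of the marginal blocks and of their edges give disjoint events. By symmetry we may take the marginal blocks to be $1,\dots,q$ and multiply by $\binom Kq$. Condition on the polytopes and matrices of these blocks, and fix edges $E_1,\dots,E_q$ with $\det Z\ne0$. The corresponding part of $\Omega_K$ occurs exactly when there are $p\in O_J$, $\beta\in(0,1)^q$ and $\xi\in O_{J^c}$ such that

(a) $\gamma_k:=c_{[k]}+D_{[k]}^Tp\in N_{E_k}$ for $k\le q$;

(b) $F_{[i]}(p)$ is a vertex for $i>q$;

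(c) $d=R_K(p,\beta)+K\xi$, where

$$
R_K(p,\beta)=\sum_{k\le q}D_{[k]}\big(x_{E_k}+\beta_kv_{E_k}\big)+\sum_{i>q}D_{[i]}\,x_{\mathcal B_{[i]}}\big(c_{[i]}+D_{[i]}^Tp\big).
$$

Condition (a) implies the equations $b_k^Tp_J=-v_{E_k}^Tc_{[k]}$, which determine $p$ from $c_{[1]},\dots,c_{[q]}$. So $p$ is independent of the other blocks, and (b) holds almost surely.

We make two changes of variables. The first is

$$
(p,\gamma_1,\dots,\gamma_q)\mapsto(c_{[1]},\dots,c_{[q]}),\qquad c_{[k]}=\gamma_k-D_{[k]}^Tp,\quad\gamma_k\in v_{E_k}^\perp .
$$

The component of $c_{[k]}$ along $v_{E_k}$ is $-b_k^Tp_J/\|v_{E_k}\|$, which does not involve the $\gamma$'s. The map is therefore block triangular, with Jacobian $|\det Z|/\prod_k\|v_{E_k}\|$. Integrating out the $\gamma_k$ produces the weights in (4).

The second, for fixed blocks, is the affine map $(\beta,\xi)\mapsto d$ in (c). Its Jacobian is $K^{m-q}|\det Z|$, and $d$ has density $K^{-m}\chi(d/K)$.

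Consequently $(p^*,\omega_1,\dots,\omega_q)$ has on $\Omega_K$ the density

$$
f_K=\binom Kq K^{-q}(\det Z)^2\ \mathbb E\int_{(0,1)^q}\int_{O_{J^c}}\chi\Big(\frac{R_K(p,\beta)}K+\xi\Big)\,d\xi\,d\beta \tag{9}
$$

with respect to the measure $\nu_p^{\otimes q}(d\omega)\,dp$, which does not depend on $K$. The expectation is over the blocks $i>q$.

Fix $p$ and the marks. By the strong law of large numbers, $R_K(p,\beta)/K\to y(p)$ almost surely. Since $\chi$ is lower semicontinuous, Fatou's lemma gives

$$
\liminf_Kf_K\ \ge\ f:=\frac{(\det Z)^2}{q!}\,\chi_J(p).
$$

Let integrals now include the sum over $J$. We have $\int f_K=\mathbb P(\Omega_K)\le1$, so $\int f\le1$ by Fatou's lemma. On the other hand, $\int f$ is the mass of $\Pi$ by (5), and this is at least one by lemma 4.2. Thus $\int f=1$. By dominated convergence $\int(f-f_K)_+\to0$, and so

$$
\int|f-f_K|=2\int(f-f_K)_++\mathbb P(\Omega_K)-1\ \le\ 2\int(f-f_K)_+\to0 .
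$$

In particular $\mathbb P(\Omega_K)\to1$. ∎

Since the masses in (8) add up to one, the solution $\bar p$ of (7) is almost surely unique, and the area formula shows that $\Pi$ is its law. So $\Pi$ is the law of the price that clears the mean demand.

The two factors $|\det Z|$ in (9) have different origins. One measures how often $q$ blocks are tied at a common price. The other measures the set of capacities that their edges can absorb.

### 4.3 Convergence of the rates

Let $\Lambda$ and $\Lambda_{[i]}=\Lambda_x$ be fixed. For a marked edge, let $\ell(\omega)$ be the value given by table 1 for the vector that equals $v_E$ in one block and is zero elsewhere. Put

$$
S=\bar M^{-1}\sum_{k=1}^q\frac{b_kb_k^T}{\ell(\omega_k)},\qquad
\bar M=\begin{cases}\mathbb E\big[D_J\Lambda_x^{-1}D_J^T\big]&\text{for (AP)},\\ \Lambda_J^{-1}&\text{for (RP) and (ARP)}.\end{cases} \tag{10}
$$

The matrix $\bar M$ is invertible whenever $\det H_J(p)>0$. Indeed, if $\delta^TD_J=0$ almost surely, then $\delta^TH_J(p)\delta=0$.

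**Theorem 4.4 (Limit law of the rates)** *Assume (A1) and (A2), and let $(p,\omega_1,\dots,\omega_q)$ have the limit law of theorem 4.3. Then, jointly for the three splittings and jointly with $p^*$, the numbers $s_1,\dots,s_q$ converge in distribution to the eigenvalues of $S$, and*

$$
\frac\tau K\ \longrightarrow\ \frac2{\lambda_{\min}(S)}\qquad\text{in distribution.}
$$

*The limit is read as zero when $J$ is empty, and $\tau$ may be defined arbitrarily outside $\Omega_K$.*

**Proof.** On $\Omega_K$ the edge vectors lie in different blocks, so they form an $\ell$-orthogonal basis of $L$. Hence the $s_k$ are the eigenvalues of $\operatorname{diag}(\ell(\omega_k))^{-1}Z^TM^{-1}Z$, which are those of (10) with $M$ in place of $\bar M$.

For (**RP**) and (**ARP**), $M=\bar M$. For (**AP**), $M\to\bar M$ in probability for each of the finitely many sets $J$, by the law of large numbers. Theorem 4.3 now gives the convergence of the $s_k$. Finally, $\tau/K=-2/(K\ln(1-s_1/K))$ by theorem 3.2, and this tends to $2/s_1$ uniformly on compact subsets of $(0,\infty)$. ∎

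Thus, when some price is positive, every orbit that does not terminate needs a number of iterations of order $K$ per digit. The squared determinant suppresses nearly singular bases strongly enough to give the limit a finite conditional mean.

**Theorem 4.5 (Mean of the limit)** *Let $p\in O_J$, with $q\ge1$ and $\det H_J(p)>0$. Under $Q_p$,*

$$
\mathbb E\frac1{\lambda_{\min}(S)}\ \le\ \mathbb E\operatorname{tr}S^{-1}\ \le\ \operatorname{tr}\big(\bar MH_J(p)^{-1}\big)\int_{a_J\ne0}\ell\,d\nu_p. \tag{11}
$$

*The second inequality is an equality if, for every proper subspace of $\mathbb R^J$, the marked edges whose vector $a_J$ is nonzero and lies in that subspace have $\nu_p$-measure zero.*

**Proof.** The first inequality is clear. Let $\hat b_k$ be the vector of cofactors of column $k$ of $Z$, which does not depend on $\omega_k$. Row $k$ of $Z^{-1}$ is $\hat b_k^T/\det Z$, so

$$
(\det Z)^2\operatorname{tr}S^{-1}=\sum_k\ell(\omega_k)\,\hat b_k^T\bar M\hat b_k\qquad\text{if }\det Z\ne0 .
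$$

Apply (5) to $\nu_p$ with an added unit atom at which $a_J=z$, and use $\det(H_J+zz^T)=\det H_J\,(1+z^TH_J^{-1}z)$. Since $z$ is arbitrary, we get

$$
\frac1{(q-1)!}\int\hat b_1\hat b_1^T\,d\nu_p^{\otimes(q-1)}=\det H_J\cdot H_J^{-1}.
$$

Now integrate the first identity, and in its $k$th term enlarge the domain $\{\det Z\ne0\}$ to $\{b_k\ne0\}$. Dividing by $q!\det H_J$ gives (11). On the added set, either $\hat b_k=0$ or $b_k$ is a nonzero vector orthogonal to $\hat b_k\neq0$. Under the stated condition this set contributes nothing. ∎

For (**RP**) with all rows priced, the right side of (11) is $\operatorname{tr}(\Lambda H)\operatorname{tr}(\Lambda^{-1}H^{-1})$, where $H=H(p)$. By the Cauchy–Schwarz inequality, the diagonal penalties that minimize it are

$$
\Lambda_{jj}\ \propto\ \big((H^{-1})_{jj}/H_{jj}\big)^{1/2},
$$

and the minimum is $\big(\sum_j\sqrt{H_{jj}(H^{-1})_{jj}}\big)^2$. The rule uses only the derivative of the mean demand. In the case of equality in theorem 4.5, it is exactly optimal for the mean of $\operatorname{tr}S^{-1}$.

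### 4.4 Two examples

In both examples we take (**AP**) with $\Lambda_x$ a multiple of $I$. The multiple cancels from $S$.

**Route choice.** Each commodity sends one unit along parallel routes $0,1,\dots,m$, and route $0$ is uncapacitated. Thus $\mathcal B$ is the unit simplex in $\mathbb R^{m+1}$, and $D$ deletes coordinate $0$. Let $c_j$ be a constant $\bar c_j$ minus an independent standard Gumbel variable. The mean shares of the routes are then the logit probabilities $\eta_j\propto\exp(-\bar c_j-p_j)$, with $p_0=0$.

Here $H$ is continuous, so lemma 4.1 gives $H_{jl}=-\eta_j\eta_l$ for $j\neq l$ and $H_{jj}=\eta_j(1-\eta_j)$. It follows that $\nu_p$ gives mass $\eta_j\eta_l$ to the edge joining routes $j$ and $l$.

Suppose that all $m$ rows are priced, so that $\eta_j=\bar d_j$ for $j\ge1$. Then $(\det Z)^2$ is one if the marked edges form a spanning tree $\mathcal T$ on the routes, and zero otherwise. Under $Q_p$ the probability of $\mathcal T$ is proportional to $\prod_j\eta_j^{\deg j}$. Let $\Delta_{\mathcal T}$ be the Laplacian of $\mathcal T$ with row and column $0$ deleted. Then $S=\Delta_{\mathcal T}/2$, and the limit of $\tau/K$ is

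$$
4/\lambda_{\min}(\Delta_{\mathcal T}).
$$

At equal shares $\mathcal T$ is a uniform spanning tree. Let $\delta_m$ be the mean distance between two given distinct vertices in it, so that $\delta_m\sim\sqrt{\pi m/2}$ [16]. In terms of the tree distance,

$$
(\Delta_{\mathcal T}^{-1})_{jl}=\tfrac12\big(\operatorname{dist}(0,j)+\operatorname{dist}(0,l)-\operatorname{dist}(j,l)\big).
$$

The largest eigenvalue of this matrix is at most its trace, whose mean is $m\delta_m$. It is at least the Rayleigh quotient of the vector of ones, whose mean is $(m+1)\delta_m/2$. The mean of the limit therefore lies between $2(m+1)\delta_m$ and $4m\delta_m$, and is of exact order $m^{3/2}$.

**Dense resources.** Let $\mathcal B=[0,1]$, and let the column $D$ and the cost $c$ be independent and standard Gaussian. Under $\nu_p$, the vector $a$ has a density proportional to $\exp(-\|a\|^2/2-(a^Tp)^2/2)$. Here $S=ZZ^T$, and multiplying a Wishart density by the determinant adds two degrees of freedom.

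So under $Q_p$ the matrix $S$ is Wishart, with $q+2$ degrees of freedom and scale matrix $(I+p_Jp_J^T)^{-1}$. By theorem 4.5, $\mathbb E\operatorname{tr}S^{-1}=q+\|p\|^2$. A planted Gaussian basis would have only $q$ degrees of freedom, and this mean would be infinite. For $q=1$, the limit of $\tau/K$ is $2(1+\|p\|^2)$ divided by a chi-square variable with three degrees of freedom.

## 5 Embedding in a quadratic problem

Following the suggestion in [6], we add a proximal term to the objective of (**LBA**):

$$
\sum_i c_{[i]}^Tx_{[i]}+r\|x-\bar x\|_2^2,\qquad r>0. \tag{12}
$$

We apply (**AP**) to (12) with $\Lambda_{[i]}=\lambda I$, and denote the quantities of definition 3.1 by $\rho_r$ and $\tau_r$. The numbers $s_k$ and the matrix $S$ are those of (**AP**) for the linear problem.

Part (i) below adapts the exact regularization of Mangasarian and Meyer [15], and the eigenvalue calculation made for basis pursuit by Demanet and Zhang [7]. Part (ii) shows that the ratio $r/\lambda$ can be chosen from $K$ alone.

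**Theorem 5.1 (The embedding gives order $\sqrt K$)**

*(i) Let (**LBA**) have a regular pair with $q\ge1$. There is an $\varepsilon>0$, depending on the instance, such that the following holds whenever $r\|\bar x-x^*\|_2<\varepsilon$. Problem (12) has the unique solution $x^*$, and $\rho_r$ is the largest value of $|1-z|$ over the roots of*

$$
z^2-\Big(1-\kappa+\frac{2\kappa s_k}K\Big)z+\frac{\kappa s_k}K=0,\qquad k=1,\dots,q,\qquad\kappa=\frac\lambda{\lambda+2r}. \tag{13}
$$

*(ii) Assume (A1) and (A2), and fix $\alpha>0$. On $\Omega_K$ choose $r$ and $\bar x$ as in (i), and take $\lambda=r\sqrt K/\alpha$. Then, with the conventions of theorem 4.4,*

$$
\frac{\tau_r}{\sqrt K}\ \longrightarrow\ \frac1{\alpha-\sqrt{(\alpha^2-\lambda_{\min}(S))_+}}\qquad\text{in distribution.}
$$

**Proof.** (i) Put $c'=c+2r(x^*-\bar x)$, where $c$ is the concatenated cost. Up to a constant, the objective (12) equals $c'^Tx+r\|x-x^*\|_2^2$.

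Since $b$ is a bijection on $L$, there is a unique $\delta\in\mathbb R^J$ with $\delta^Tb(v)=-(c'-c)^Tv$ for all $v\in L$. It depends linearly on $c'-c$. The vector $c'_{[i]}-c_{[i]}+D_{[i]}^T\delta$ is orthogonal to $\operatorname{lin}F_{[i]}(p^*)$. If $\varepsilon$ is small, lemma 2.2 shows that $(x^*,p^*+\delta)$ is a regular pair for the cost $c'$, with the same faces and the same $J$. It is then the only optimal pair for (12) as well, and $T$ has a unique fixed point.

The quadratic term is centered at $x^*$, so it changes the first identity in (3) to $\operatorname{prox}_{G_1}(z^*-u^*+h)=z^*+\kappa P_Vh$. The local iteration matrix becomes $\kappa P_V(2P_W-I)+P_{W^\perp}$. In the basis $e_k,f_k$ it is

$$
\begin{pmatrix}\kappa\cos^2\theta_k&-\kappa\sin\theta_k\cos\theta_k\\ \kappa\sin\theta_k\cos\theta_k&1-\kappa\sin^2\theta_k\end{pmatrix}.
$$

The eigenvalues of this matrix are $1-z$, where $z$ solves (13). If $\theta_k=\pi/2$, the eigenvalue on $f_k$ is $1-\kappa$, again in agreement with (13). The iteration matrix vanishes on the remaining directions. As in theorem 3.2, $\rho_r$ is its spectral radius.

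(ii) If $q=0$, the same argument gives $\tau_r=0$ for small $\varepsilon$. Otherwise substitute $z=\zeta/\sqrt K$ in (13). Since $1-\kappa=2\alpha/(\sqrt K+2\alpha)$, the equation tends to $\zeta^2-2\alpha\zeta+s_k=0$. Also $-\sqrt K\ln|1-\zeta/\sqrt K|\to\operatorname{Re}\zeta$. Both limits are uniform for $s_k$ in compact subsets of $(0,\infty)$. The smaller real part of the two limiting roots is $\alpha-\sqrt{(\alpha^2-s_k)_+}$, which is nondecreasing in $s_k$. Theorem 4.4 completes the proof. ∎

The condition in (i) holds for any center $\bar x$ once $r$ is small enough. For any $r$, it holds from some point on in a series of exactly solved problems (12), each centered at the solution of the previous one, because these centers converge to $x^*$ [17]. The theorem gives the asymptotic rate on such a problem. It does not count the work spent on the earlier problems of the series.

## Conclusions

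For linear problems with fixed penalties, the weakening of coordination reported in [6] has an exact asymptotic form. Under (A1) and (A2), the marginal blocks are in the limit a determinantal sample, and each splitting reads its rate from the same sample through its own metric. When some coupling row is priced, the slowest orbit needs a number of iterations per digit that is proportional to $K$, with an explicit random constant. For (**AP**), an exact quadratic embedding reduces this to order $\sqrt K$.

These results concern the final, linear phase of the iteration, and for (**ARP**) they concern interior limits only. We have not treated deterministic capacities, or a number of coupling rows that grows with $K$.
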